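# Data-driven Reachability using Christoffel Functions: the Optimal PAC Guarantee without a Calibration Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The reach set of a dynamical system can be estimated from sampled states by a sublevel set of the empirical Christoffel polynomial. Tebjou, Frehse and Chamroukhi showed that if $N$ of the $M$ samples are reserved for calibration, the estimate covers probability mass at least $\delta^{1/N}$ with confidence $1-\delta$. We prove that no sample has to be reserved. We fit the polynomial and its threshold on all $M$ samples and relax the threshold by an explicit randomized slack. The resulting set has coverage $\delta^{1/M}$ for every distribution, dimension and degree, and no method that returns bounded sets can guarantee more. A deterministic slack gives $\delta^{1/(M-1)}$. The size of the randomized slack is optimal to leading order, and for every fixed integer slack we determine the worst-case failure probability up to a factor $2e$. It follows that the transductive method proposed by the same authors does not have the guarantee stated for it. Our approach also tolerates adversarial outliers anywhere in the data.

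## 1. Introduction

Safety arguments for dynamical systems often begin with a description of the states that can be reached. When the dynamics are accessible only through simulation or measurement, this description must be learned from a finite sample. Sublevel sets of sum-of-squares polynomials suit this purpose, since they can represent nonconvex shapes and can be passed to polynomial verification tools. The usual certificate is *probably approximately correct* (PAC): with confidence $1-\delta$, the set misses at most a fraction $\epsilon$ of the probability mass.

The sample must both determine the shape of the set and certify it. The sharpest available certificates assign these two tasks to disjoint parts of the sample. We show that, for the Christoffel function, every sample point can serve both tasks with no loss in the certificate.

**Related Work.** Lasserre and Pauwels (2019) studied the empirical Christoffel function as a support estimator. Devonport et al. (2021, 2023) applied it to reachability with a single sample for shape and threshold. In dimension $n$ and degree $d$, their a priori bound requires on the order of $\epsilon^{-1}\big(\binom{n+2d}{n}\log\frac1\epsilon+\log\frac1\delta\big)$ samples. Their PAC-Bayes bound has a data-dependent complexity term.

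Our starting point is Theorem 4 of Tebjou et al. (2023), which removes the dependence on $n$ and $d$ by splitting the sample. It belongs to a line of results on order statistics and split conformal prediction (Wilks, 1941; Vovk, 2012; Bates et al., 2023). Dietrich et al. (2026) relate such bounds to the holdout method and to scenario optimization. Tebjou et al. also state, without proof, that their bound extends to a transductive method with no split. We show in Section 5.3 that it does not.

Pick-to-Learn (Paccagnan et al., 2025) avoids a split through sample compression. Its certified error is at least $|T|/M$, where $T$ is the list of points used for fitting, and an invertible moment matrix needs at least $\binom{n+d}{n}$ points. Full conformal prediction also avoids a split, but in general it lacks the sample-conditional guarantees of the split method (Bian and Barber, 2023). Positive results assume algorithmic stability and contain error terms of order at least $M^{-1/2}$ (Liang and Barber, 2023; Pournaderi and Xiang, 2024), whereas our target error is of order $1/M$.

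We borrow two ideas. The stability of leverage scores under deletion, Lemma 1(b) below, is used in private covariance estimation by Brown et al. (2023); see also Duchi et al. (2023). Counting distinguished subsets of an enlarged sample is a technique from scenario optimization (Campi and Garatti, 2008). To our knowledge, Lemma 2 and the exact bound derived from it are new.

**Contributions.**

- We improve the coverage guarantee from $\delta^{1/N}$, with $N\le M-\binom{n+d}{n}$, to the optimal $\delta^{1/M}$, while fitting on $M$ points instead of $M-N$ (Theorem 3).
- We extend the outlier bound of Tebjou et al. to an unsplit sample whose outliers may depend on the inliers (Theorem 7).
- We prove matching bounds on the slack that is needed (Theorem 9).
- We show that the worst-case coverage error of the transductive method is of order $1/(\delta M)$, rather than $\log(1/\delta)/M$ (Corollary 10).

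**Structure of the paper.** Section 2 defines the estimators. Section 3 proves the main guarantee and bounds the size of the estimate. Section 4 treats outliers, and Section 5 contains the lower bounds.

## 2. Christoffel Functions and Reach Sets

### 2.1 Preliminaries

Let $f$ be a transition function and $X_0$ a set of initial states. Drawing an initial state at random induces a Borel probability measure $\mu$ on $\mathbb R^n$, carried by the reach set $f(X_0)$. We observe a list $D=(x^1,\dots,x^M)$ of i.i.d. samples from $\mu$. Unless stated otherwise, $\mu$ is arbitrary. Given $\epsilon\in(0,1)$, we say that a set $\hat S$ **fails** if $\mu(\hat S)<1-\epsilon$.

Fix a degree $d\ge1$. Let $\mathbf v(x)$ be the vector of the $s(d)=\binom{n+d}{n}$ monomials of degree at most $d$. Lists may contain repeated points, and sublists are specified by their indices. We write $[L]=\{1,\dots,L\}$.

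### 2.2 Christoffel Functions

If the moment matrix $\mathbf M_d=\int \mathbf v\mathbf v^\top d\mu$ exists and is invertible, the Christoffel function of $\mu$ is $\Lambda_{\mu,d}=(\mathbf v^\top\mathbf M_d^{-1}\mathbf v)^{-1}$. Its reciprocal is the Christoffel polynomial. For a finite list $D$, we use the unnormalized empirical version

$$
\lambda_D(x)=\inf\Big\{\sum_{z\in D}P(z)^2:\ \deg P\le d,\ P(x)=1\Big\},
\qquad
\ell(D)=\min_{z\in D}\lambda_D(z).
$$

This definition needs no invertibility. The function is jointly measurable in $(D,x)$, because it is the infimum over all $P$ of degree at most $d$ of the continuous functions $\sum_{z\in D}(P(z)-P(x)+1)^2$. If $A_D=\sum_{z\in D}\mathbf v(z)\mathbf v(z)^\top$ is invertible and $\hat\mu$ is the empirical measure of $D$, then

$$
\lambda_D(x)=\big(\mathbf v(x)^\top A_D^{-1}\mathbf v(x)\big)^{-1}=|D|\,\Lambda_{\hat\mu,d}(x).
$$

**Lemma 1.** Let $D$ be a nonempty list.

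(a) If $C\subseteq D$, then $\lambda_C\le\lambda_D$ everywhere.

(b) If $T\subseteq D$ and $z\in D$, then $\lambda_{D\setminus T}(z)\ge\ell(D)-|T|$.

*Proof.* Part (a) is immediate. For (b), put $\ell=\ell(D)\ge1$. We may assume $|T|\le\ell$. By homogeneity, every $P$ of degree at most $d$ satisfies $P(y)^2\le\ell^{-1}\sum_DP^2$ for all $y\in D$. Hence

$$
\sum_{D\setminus T}P^2\ge\Big(1-\frac{|T|}{\ell}\Big)\sum_DP^2 .
$$

If $P(z)=1$, the last sum is at least $\ell$. ∎

### 2.3 Set Approximation with a Slack

For a real **slack** $\kappa\ge0$, define

$$
\hat S_\kappa(D)=\{x:\lambda_D(x)\ge\ell(D)-\kappa\}.
$$

The set $\hat S_0$ is the estimator of Devonport et al. (2021). Suppose that $A_D$ is invertible and let $\alpha=\max_i\Lambda^{-1}_{\hat\mu,d}(x^i)$. Then

$$
\hat S_\kappa(D)=\Big\{x:\ \Lambda^{-1}_{\hat\mu,d}(x)\le\frac{\alpha}{1-\kappa\alpha/M}\Big\}\quad\text{if }\kappa\alpha<M, \tag{1}
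$$

and $\hat S_\kappa(D)=\mathbb R^n$ otherwise.

For an integer $k\ge1$, we also define a leave-$k$-out threshold and the corresponding set:

$$
t_k(D)=\min\{\lambda_{D\setminus T}(z):\ z\in T\subseteq D,\ |T|\le k\},
\qquad
\hat R_k(D)=\{x:\lambda_D(x)\ge t_k(D)\}.
$$

By Lemma 1, $\hat S_0(D)\subseteq\hat R_k(D)\subseteq\hat S_k(D)$.

The set $\hat R_k$ is more expensive to compute, but it remains bounded when (1) degenerates. Indeed, suppose that $\mu$ has a density and $M\ge s(d)+k$. Almost surely, every $A_{D\setminus T}$ with $|T|\le k$ is invertible, so $t_k(D)>0$ and $\hat R_k(D)$ is compact.

**Example 1 (Four squares).** We reuse the benchmark of Tebjou et al., with reach set $([-3,-1]\cup[1,3])^2$, $M=10\,000$ and $\delta=0.01$. They report that the bound of Devonport et al. certifies errors between $0.085$ (for $d=3$) and $0.9$ (for $d=15$). Their own method fits on 8000 points, calibrates on $N=2000$, and certifies $1-\delta^{1/N}\approx2.3\cdot10^{-3}$.

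## 3. Reach Set Approximation without a Calibration Set

When the nonconformity function is fixed, failure forces every sample to avoid one region of mass at least $\epsilon$. This gives the bound $(1-\epsilon)^M$. When the function is fitted, that region moves with the sample. We show that a slack makes one region serve a whole family of overlapping samples, and that this suffices to recover the same bound.

### 3.1 Statistical Guarantees

Let $Z_1,Z_2,\dots$ be i.i.d. with law $\mu$. For a finite index set $I$, we write $\lambda_I$, $\ell(I)$, $\hat S_\kappa(I)$ and so on for the objects built from $(Z_i)_{i\in I}$. Points beyond the first $M$ occur only in the proofs.

**Lemma 2.** Let $\mathcal F$ be a finite nonempty family of finite index sets, all containing the index $u$. Assign an estimate to each $I\in\mathcal F$ in one of the following two ways.

(a) The estimate is $\hat S_{2w_I+1}(I)$, where the constants $w_I$ satisfy $|I\setminus I'|\le w_I+w_{I'}$ for all $I,I'\in\mathcal F$.

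(b) The estimate is $\hat R_k(I)$, where $|I\setminus I'|\le k-1$ for all $I,I'\in\mathcal F$.

Then, conditionally on $(Z_i)_{i\ne u}$, the probability that none of these estimates fails is at least $\epsilon$.

*Proof.* Fix $(Z_i)_{i\ne u}$. For $I\in\mathcal F$, define the quantile

$$
Q_I=\min\big\{q:\ \mu(\lambda_{I\setminus\{u\}}\le q)\ge\epsilon\big\},
$$

which does not depend on $Z_u$. If a set $\{\lambda_I\ge t\}$ fails, then Lemma 1(a) gives $\mu(\lambda_{I\setminus\{u\}}<t)>\epsilon$, and therefore

$$
t>Q_I. \tag{2}
$$

In case (a), choose $H\in\mathcal F$ minimizing $Q_H+w_H$. Suppose that the estimate of some $I$ fails. Lemma 1 and (2) give

$$
\begin{aligned}
\lambda_{H\setminus\{u\}}(Z_u)
&\ge\lambda_{(I\cap H)\setminus\{u\}}(Z_u)\\
&\ge\ell(I)-1-|I\setminus H|\\
&>Q_I+2w_I-(w_I+w_H)\ \ge\ Q_H .
\end{aligned}
$$

In case (b), choose $H$ minimizing $Q_H$, and again suppose that the estimate of some $I$ fails. The set $(I\setminus H)\cup\{u\}$ has at most $k$ elements, so

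$$
\lambda_{H\setminus\{u\}}(Z_u)\ge\lambda_{(I\cap H)\setminus\{u\}}(Z_u)\ge t_k(I)>Q_I\ge Q_H .
$$

In both cases, no estimate fails when $Z_u\in\{\lambda_{H\setminus\{u\}}\le Q_H\}$. This region does not depend on $Z_u$ and has mass at least $\epsilon$. ∎

For an integer $g\ge1$, let $K_g$ denote a negative binomial variable, independent of the data, with

$$
\mathbb P(K_g=j)=\binom{g+j-1}{j}\epsilon^j(1-\epsilon)^g,\qquad j=0,1,2,\dots
$$

It counts the heads before the $g$-th tail for a coin with head probability $\epsilon$. We can now state the main result.

**Theorem 3.** Let $\mu$, $n$, $d$ and $M$ be arbitrary, and let $\epsilon\in(0,1)$.

(i) Put $m=M\epsilon/(1-\epsilon)$ and $\kappa=1+K_M+|K_M-m|$. Then

$$
\mathbb P\big[\mu(\hat S_\kappa(D))<1-\epsilon\big]\le(1-\epsilon)^M, \tag{3}
$$

where the probability is over $D$ and $K_M$. In particular, for $\delta\in(0,1)$, the choice $\epsilon=1-\delta^{1/M}$ gives

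$$
\mathbb P\big[\mu(\hat S_\kappa(D))\ge\delta^{1/M}\big]\ge1-\delta .
$$

(ii) For every integer $k\ge1$,

$$
\mathbb P\big[\mu(\hat R_k(D))<1-\epsilon\big]
\le\Bigg(\sum_{j=0}^{k-1}\binom{M+j-1}{j}\epsilon^j\Bigg)^{-1}
=\frac{(1-\epsilon)^M}{\mathbb P(K_M<k)} . \tag{4}
$$

The same bound holds for the larger set $\hat S_k(D)$.

*Proof.* For an $M$-element set $I$ of positive integers, let $j(I)=\max I-M$. This is the number of indices in $[\max I]\setminus I$. Exactly $\binom{M+j-1}{j}$ sets have $j(I)=j$. If $j(I')\le j(I)$, then $I'\setminus I\subseteq[\max I]\setminus I$, so

$$
|I\setminus I'|=|I'\setminus I|\le j(I). \tag{5}
$$

We first prove (i). Put $w_j=(j+|j-m|)/2$. For $j'\le j$, the triangle inequality gives

$$
w_j+w_{j'}\ge\tfrac12\big(j+j'+(j-j')\big)=j .
$$

By (5), the weights $w_I=w_{j(I)}$ therefore satisfy the hypothesis of Lemma 2(a) on every family of $M$-element sets.

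Call $I$ *bad* if $\hat S_{2w_I+1}(I)$ fails. The probability of this event depends only on $j=j(I)$, and we denote it by $f_j$. Define

$$
U_I=\{I\text{ is bad, and no other }M\text{-element subset of }[\max I]\text{ is bad}\}.
$$

These events are pairwise disjoint: if $I'\ne I$ and $\max I'\le\max I$, then $U_I$ implies that $I'$ is not bad.

We claim that $\mathbb P(U_I)\ge\epsilon^jf_j$ for $j=j(I)$. Write $[\max I]\setminus I=\{u_1,\dots,u_j\}$. For $1\le a\le j$, let $\mathcal F_a$ be the family of $M$-element subsets of $I\cup\{u_1,\dots,u_a\}$ that contain $u_a$. Let $B_a$ be the event that no member of $\mathcal F_a$ is bad, and let $B_0$ be the event that $I$ is bad.

Every $M$-element subset of $[\max I]$ other than $I$ belongs to some $\mathcal F_a$. Hence $U_I=B_0\cap\dots\cap B_j$. The events $B_0,\dots,B_{a-1}$ do not involve $Z_{u_a}$, so Lemma 2 yields

$$
\mathbb P(B_0\cap\dots\cap B_a)\ge\epsilon\,\mathbb P(B_0\cap\dots\cap B_{a-1}).
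$$

The claim follows by induction on $a$.

Summing over the disjoint events $U_I$, we obtain

$$
\sum_{j\ge0}\binom{M+j-1}{j}\epsilon^jf_j\le1. \tag{6}
$$

Since $\kappa=2w_{K_M}+1$ and $K_M$ is independent of $D$, the left side of (3) equals $\sum_j\mathbb P(K_M=j)f_j$. By (6), this is at most $(1-\epsilon)^M$.

For (ii), consider only sets with $j(I)\le k-1$, and call $I$ bad if $\hat R_k(I)$ fails. By (5), Lemma 2(b) applies to every family $\mathcal F_a$. The same argument gives (6) with the sum restricted to $j\le k-1$. Every $f_j$ now equals the left side of (4), which proves the bound. ∎

The variable $K_M$ has mean $m$ and variance $m/(1-\epsilon)$, so

$$
\mathbb E\kappa\le1+m+\sqrt{m/(1-\epsilon)} .
$$

For $\epsilon=1-\delta^{1/M}$, we have $m=M(\delta^{-1/M}-1)$, which tends to $\log(1/\delta)$ as $M\to\infty$. The slack is thus about $\log(1/\delta)$ in every dimension and degree.

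Removing the randomization costs one sample in the bound.

**Corollary 4.** Let $M\ge2$ and $\epsilon=1-\delta^{1/(M-1)}$. If $\mathbb P(K_M\ge k)\le\epsilon$, then

$$
\mathbb P\big[\mu(\hat S_k(D))\ge\mu(\hat R_k(D))\ge\delta^{1/(M-1)}\big]\ge1-\delta .
$$

For $\epsilon\le1/4$, one may take $k=\lceil3M\epsilon+\log_2(1/\epsilon)\rceil=O\big(\log\frac1{\epsilon\delta}\big)$.

*Proof.* The right side of (4) is at most $(1-\epsilon)^{M-1}=\delta$. For $\epsilon\le1/4$,

$$
\mathbb E\,2^{K_M}=\Big(\frac{1-\epsilon}{1-2\epsilon}\Big)^M\le e^{2M\epsilon}\le2^{3M\epsilon},
$$

so Markov's inequality justifies the stated $k$. Finally, $(M-1)\epsilon\le\log(1/\delta)$. ∎

A split with an invertible moment matrix has $N\le M-s(d)\le M-2$. Both Theorem 3(i) and Corollary 4 therefore certify strictly more coverage than $\delta^{1/N}$, however the split is chosen.

> **Algorithm 1: Reach set approximation without a calibration set**
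>
> **Input:** i.i.d. samples $x^1,\dots,x^M$ with an invertible empirical moment matrix, a degree $d$, and $\delta\in(0,1)$.
>
> **Output:** a set with coverage error at most $\epsilon=1-\delta^{1/M}$, with confidence $1-\delta$.
>
> 1. Compute the Christoffel polynomial $\Lambda^{-1}_{\hat\mu,d}$ from all $M$ samples.
> 2. Compute $\alpha=\max_i\Lambda^{-1}_{\hat\mu,d}(x^i)$ over the same samples.
> 3. Draw $K_M$ once and set $\kappa=1+K_M+|K_M-M\epsilon/(1-\epsilon)|$.
> 4. Return the set (1) if $\kappa\alpha<M$, and $\mathbb R^n$ otherwise.

The cost is $O(Ms(d)^2+s(d)^3)$, as for the split method.

**Remark.** The proof of (4) for $\hat R_k$ uses only Lemma 1(a). It therefore applies to any measurable real score $\lambda_D(x)$ that is symmetric in $D$ and does not decrease when points are added. Examples are unnormalized kernel density estimates with a fixed nonnegative kernel. If the score does not depend on $D$, letting $k\to\infty$ in (4) recovers the coverage bound of Tebjou et al.

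### 3.2 Tightness of the Approximation

For continuous score distributions, Tebjou et al. also bound the coverage from above. We do not claim such a bound, since a set with slack may cover all of $\mu$. We control the size of the set directly.

**Proposition 5.** Suppose that $\mu$ has compact support and an invertible moment matrix. Let $\Lambda_*>0$ be the minimum of $\Lambda_{\mu,d}$ on the support, and let $\eta\in(0,1)$. With probability at least $1-2s(d)e^{-\eta^2M\Lambda_*/3}$, for all $\kappa\ge0$,

$$
\hat S_\kappa(D)\subseteq\big\{x:\ \Lambda_{\mu,d}(x)\ge(1-2\eta)\Lambda_*-\kappa/M\big\}.
$$

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If independent positive semidefinite $s\times s$ matrices have norm at most $R$ and their expectations sum to the identity, then the spectrum of their sum lies in $[1-\eta,1+\eta]$ with probability at least $1-2se^{-\eta^2/(3R)}$.

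Apply this to $M^{-1}\mathbf M_d^{-1/2}\mathbf v(x^i)\mathbf v(x^i)^\top\mathbf M_d^{-1/2}$ with $R=1/(M\Lambda_*)$. On the resulting event,

$$
(1-\eta)M\Lambda_{\mu,d}\le\lambda_D\le(1+\eta)M\Lambda_{\mu,d},
$$

and so $\ell(D)\ge(1-\eta)M\Lambda_*$. Every $x\in\hat S_\kappa(D)$ then satisfies $(1+\eta)\Lambda_{\mu,d}(x)\ge(1-\eta)\Lambda_*-\kappa/M$, which implies the claim. ∎

For fixed $\mu$, $d$ and $\delta$, the sampling error $\eta$ is of order $M^{-1/2}$, while the slack contributes only order $M^{-1}$. For the split method, the same argument gives $\eta$ of order $(M-N)^{-1/2}$.

**Example 2.** In Example 1, Algorithm 1 certifies $\epsilon\approx4.6\cdot10^{-4}$ in every degree, five times smaller than the split bound, with $\mathbb E\kappa<7.8$. The deterministic slack $k=9$ certifies $4.7\cdot10^{-4}$, because the sum in (4) is at least $\sum_{j\le8}4.7^j/j!>100$.

For the uniform measure on the four squares and $d=3$, we have $1/\Lambda_*\approx44$. With this population value in place of $\alpha$, the slack $k=9$ raises the threshold in (1) by about 4%.

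## 4. Robustness to Adversarial Outliers

A natural treatment of outliers is to discard suspicious points and refit. We first give a guarantee that holds simultaneously for all ways of discarding $r$ points. Write

$$
B(L,r)=\sum_{i=0}^r\binom Li\epsilon^i(1-\epsilon)^{L-i}.
$$

This is the sampling-and-discarding bound of Campi and Garatti (2011) for a single decision variable. Here the entire moment matrix is refitted.

**Theorem 6.** Let $0\le r<M$ and $k>r$ be integers, and put $g=M-r$. Then

$$
\mathbb P\big[\hat R_k(C)\text{ fails for some }C\subseteq D\text{ with }|C|=g\big]\le\frac{B(M,r)}{\mathbb P(K_g<k)} .
$$

*Proof.* Call a $g$-element index set $I$ bad if $\hat R_k(I)$ fails. Let $G_j$ be the event that $[g+j]$ contains a bad set but $[g+j-1]$ does not, and put $a_j=\mathbb P(G_j)$. These events are disjoint, and the probability to be bounded is $\sum_{j\le r}a_j$.

Fix $j\le k-2$ and let $L=g+j+1$. For $u\in[L-1]$, let $G^u$ be the event that $G_{j+1}$ occurs and no bad subset of $[L]$ contains $u$. A bad subset of $[L]$ omits only $j+1$ indices, so at most $j+1$ of the events $G^u$ occur together. Hence

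$$
\sum_{u=1}^{L-1}\mathbb P(G^u)\le(j+1)a_{j+1}.
$$

On the other hand, $G^u$ is the intersection of two events:

- The set $[L]\setminus\{u\}$ contains a bad set, and every bad set it contains includes $L$. This event has probability $a_j$ and does not involve $Z_u$.
- No bad subset of $[L]$ contains $u$. Any two $g$-element subsets of $[L]$ satisfy $|I\setminus I'|\le j+1\le k-1$. By Lemma 2(b), this event has conditional probability at least $\epsilon$ given $(Z_i)_{i\ne u}$.

Thus $\mathbb P(G^u)\ge\epsilon a_j$, and $(g+j)\epsilon a_j\le(j+1)a_{j+1}$.

The numbers $\pi_j=\mathbb P(K_g=j)$ satisfy this recursion with equality. Therefore $a_j/\pi_j$ is nondecreasing for $0\le j\le k-1$, and

$$
\frac{\sum_{j\le r}a_j}{\sum_{j\le r}\pi_j}\le\frac{\sum_{j<k}a_j}{\sum_{j<k}\pi_j}\le\frac1{\mathbb P(K_g<k)} .
$$

Finally, $K_g\le r$ means that the first $g+r=M$ coin tosses contain at most $r$ heads. Hence $\sum_{j\le r}\pi_j=B(M,r)$. ∎

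**Theorem 7.** Let $D$ consist of $M-p$ i.i.d. samples from $\mu$ and $p$ further points, which may depend on those samples in any way. Let $M>2p$ and $k>p$. With probability at least

$$
1-\frac{B(M-p,p)}{\mathbb P(K_{M-2p}<k)}, \tag{7}
$$

every $C\subseteq D$ with $|C|=M-p$ satisfies $\mu(\hat S_{k+p}(C))\ge\mu(\hat R_{k+p}(C))\ge1-\epsilon$.

*Proof.* The list $C$ contains a sublist $C'$ of exactly $M-2p$ inliers, and $|C\setminus C'|=p$. Adjoining $C\setminus C'$ to the deleted list in the definition of $t_k(C')$ shows that $t_{k+p}(C)\le t_k(C')$. Since also $\lambda_C\ge\lambda_{C'}$, we have $\hat R_{k+p}(C)\supseteq\hat R_k(C')$. Now apply Theorem 6 to the $M-p$ inliers with $r=p$. ∎

One may thus remove $p$ points by any rule, refit, and use the slack $k+p$.

Theorem 5 of Tebjou et al. gives confidence $1-B(N-p,p)$ for a calibration set of size $N$. To compare the two, suppose that $p\le(M-p)\epsilon$. The last term of $B(M-p-1,p)$ is then its largest, so conditioning on one coin toss gives

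$$
B(M-p,p)\le\Big(1-\frac{\epsilon}{p+1}\Big)B(M-p-1,p).
$$

Once $\mathbb P(K_{M-2p}\ge k)\le\epsilon/(p+1)$, the confidence (7) is at least their bound evaluated at $N=M-1$, which no split attains.

The slack here grows like $\epsilon M$. The set $\hat S_{k+p}$ is therefore informative when $\epsilon$, and with it the outlier fraction, is small compared with $\Lambda_*$. Under heavy contamination a split can still give the tighter set.

## 5. Optimality

### 5.1 The Coverage Bound

The following standard argument shows that (3) cannot be improved.

**Proposition 8.** Consider any estimator based on $M$ samples, possibly randomized. Suppose that, for samples from some distribution $\nu$, its output is bounded with probability at least $\beta$. Then the supremum over $\mu$ of its failure probability is at least $\beta(1-\epsilon)^M$.

*Proof.* Take $\epsilon'\in(\epsilon,1)$. Let $\mu$ be the mixture of $\nu$, with weight $1-\epsilon'$, and a point mass at $y$. With probability $(1-\epsilon')^M$, all samples come from $\nu$. Given this, the output omits $y$, and hence fails, with probability at least $\beta-o(1)$ as $\|y\|\to\infty$. Let $\epsilon'\downarrow\epsilon$. ∎

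For estimators that return bounded sets, $\beta=1$. For Algorithm 1, Proposition 5 shows that $\beta\to1$ as $M\to\infty$ with $n$, $d$ and $\delta$ fixed.

### 5.2 The Slack

Let $E_k(\theta)=\sum_{j=0}^k\theta^j/j!$.

**Theorem 9.** Fix an integer $k\ge0$ and a real $\theta>0$, and let $\epsilon=\theta/M$.

(a) For all $M>\theta$ and all $n$, $d$ and $\mu$,

$$
\mathbb P[\hat S_k(D)\text{ fails}]\le\frac2{E_k(\theta)} .
$$

(b) Let $d=1$, $n=\lfloor e^\theta/E_k(\theta)\rfloor$ and $\rho>0$. There are compactly supported measures $\mu_M$ with densities such that

$$
\liminf_{M\to\infty}\ \mathbb P\big[\hat S_k(D)\text{ fails and }\ell(D)\ge\rho\big]\ge\frac1{e\,E_k(\theta)} .
$$

Since $\rho$ is arbitrary, these failures occur even when the largest leverage score $1/\ell(D)$ is small.

*Proof.* (a) The case $k=0$ is trivial. Let $k\ge1$ and let $q$ be the failure probability. Since $\binom{M+j-1}{j}\ge M^j/j!$, the bound (4) gives $qE_{k-1}(\theta)\le1$.

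Call an $M$-element set $I\subseteq[M+k]$ *isolated* if the other $k$ points all lie outside $\hat S_k(I)$. Each $I$ is isolated with probability at least $q\epsilon^k$.

At most one set is isolated. Indeed, let $I\ne I'$ with $\ell(I)\ge\ell(I')$, and pick $u\in I\setminus I'$. Lemma 1 gives

$$
\lambda_{I'}(Z_u)\ge\lambda_{I\cap I'}(Z_u)\ge\ell(I)-k\ge\ell(I')-k,
$$

so $I'$ is not isolated. Hence $q\,\theta^k/k!\le q\binom{M+k}{k}\epsilon^k\le1$. Adding the two inequalities proves (a).

(b) Let $\mathbf b_1,\dots,\mathbf b_n$ be the standard basis. For large $M$, let $\mu_M$ be the law of $a+\sqrt{\rho/M}\,\xi$, where $a$ and $\xi$ are independent and:

- $a=\mathbf b_c$ with probability $\theta/M+1/M^2$ for each $c\in[n]$, and $a=0$ otherwise;
- $\xi$ is uniform on $[-\sqrt3,\sqrt3]^n$, so it is centered with identity covariance.

The support consists of a central cube and $n$ outer cubes. Each outer cube has mass greater than $\epsilon$. The numbers $Y_1,\dots,Y_n$ of samples in the outer cubes converge jointly in law to independent Poisson variables of mean $\theta$.

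The function $\lambda_D$ does not depend on the polynomial basis, so we use the features $(M^{-1/2},x)$. The $Y_c$ are bounded in probability, $\sum_i\xi_i=O_P(\sqrt M)$, and $M^{-1}\sum_i\xi_i\xi_i^\top$ tends to the identity in probability. It follows that

$$
A_D=\operatorname{diag}(1,\rho+Y_1,\dots,\rho+Y_n)+o_P(1).
$$

Consequently, $\lambda_D=\rho+Y_c+o_P(1)$ uniformly on the $c$-th outer cube. The minimum of $\lambda_D$ on the central cube tends to infinity in probability.

Consider the event that exactly one $Y_c$ is zero and all the others are at least $k+1$. On this event, $\ell(D)\ge\rho+k+1-o_P(1)$, while $\lambda_D\le\rho+o_P(1)$ on the empty cube. Up to an event of vanishing probability, $\ell(D)\ge\rho$ and $\hat S_k(D)$ misses the whole empty cube, so it fails.

With $F=e^{-\theta}E_k(\theta)$, the limiting probability of the event is

$$
ne^{-\theta}(1-F)^{n-1}=\frac{nF(1-F)^{n-1}}{E_k(\theta)} .
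$$

By the choice of $n$, we have $1/(n+1)<F\le1/n$. The function $y\mapsto ny(1-y)^{n-1}$ increases on $[0,1/n]$. The numerator is therefore at least $(n/(n+1))^n>1/e$. ∎

Theorem 9 also constrains randomized slacks. Suppose that a slack $\kappa$, drawn independently of the data, achieves (3) for all $n$ and $\mu$ at $\epsilon=\theta/M$. Since $\hat S_\kappa\subseteq\hat S_k$ when $\kappa\le k$, part (b) gives

$$
\limsup_{M\to\infty}\mathbb P(\kappa\le k)\le e^{1-\theta}E_k(\theta).
$$

If $k\le\gamma\theta$ with $0<\gamma<1$, then $E_k(\theta)\le\gamma^{-\gamma\theta}e^{\gamma\theta}$. As $\gamma(1-\log\gamma)<1$, the right side tends to zero as $\theta\to\infty$. With $\theta=\log(1/\delta)$, a slack of $(1-o(1))\log(1/\delta)$ is thus necessary. Theorem 3(i) attains this leading constant.

### 5.3 The Transductive Method

Write $D+x$ for the list $D$ with $x$ appended. In our notation, the transductive region of Tebjou et al. (2023, Section 3.2) is

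$$
\hat S^{\rm tr}(D)=\Big\{x:\ \lambda_{D+x}(x)\ge\min_{z\in D}\lambda_{D+x}(z)\Big\}.
$$

**Corollary 10.** Let $\epsilon=\theta/M$. The failure probability of $\hat S^{\rm tr}(D)$ is always at most $1/\theta$. For the measures of Theorem 9(b) with $k=1$, its lower limit as $M\to\infty$ is at least $1/(e(1+\theta))$.

*Proof.* A fresh sample is missed only if its score is the unique minimum of $M+1$ exchangeable scores. The expected coverage error is therefore at most $1/(M+1)$, and Markov's inequality gives the upper bound.

By definition, $\lambda_{D+x}(x)=\lambda_D(x)+1$. By Lemma 1(a), $\lambda_{D+x}(z)\ge\ell(D)$ for $z\in D$. Hence $\hat S^{\rm tr}(D)\subseteq\hat S_1(D)$, and Theorem 9(b) applies. ∎

Take $\theta=\log(1/\delta)$, so that $1-\theta/M\le\delta^{1/M}$. For large $M$, the probability that the transductive region has coverage below $\delta^{1/M}$ can exceed 6.5% when $\delta=0.01$, and 2.4% when $\delta=10^{-6}$. This does not affect the split-sample theorem of Tebjou et al.

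## 6. Conclusion

A Christoffel polynomial can be fitted and certified on the same $M$ samples with the coverage guarantee $\delta^{1/M}$, which a split would reach only by leaving no data for fitting. The price is a slack of about $\log(1/\delta)$ in the unnormalized Christoffel function, and this price is necessary to leading order. The same argument allows arbitrary discarding and adversarial outliers.

The closed-form threshold (1) becomes uninformative when the largest leverage score reaches $1/\kappa$. For measures with a density, the set $\hat R_k$ remains bounded as soon as $M\ge s(d)+k$, and any lower bound on $t_k$ inherits its guarantee. Computing sharp lower bounds efficiently in this regime remains open.
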